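# ROBUST MULTI-OBJECTIVE LINEAR SEMI-INFINITE PROGRAMS WITH FRACTIONAL BROWNIAN RIGHT-HAND SIDES: FINITE REDUCTION AND THE NUMBER OF ACTIVE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust counterpart of a linear semi-infinite program with $m$ objectives, $n$ variables and a compact index set in $\mathbb R^q$. The constraint vectors and the uncertainty radii are Lipschitz in the index. The right-hand side is an arbitrary continuous function, observed with a fractional Brownian error of size $\sigma>0$ and Hurst index $H\in(0,1)$. We first show that, almost surely, finitely many indices describe the robust feasible set exactly on every bounded region. This fails for $H=1$. We then consider normalized data on a compact convex domain, with a Gaussian offset of size $\tau$ in the objectives. For fixed $m$ and $H$, the expected number of active sets over all robust weakly efficient solutions is at most $(\tau^{-1/2}\sigma^{-1/(2-H)})^{m-1}$ times a polynomial in $n$, $q$ and $\log(1/\sigma)$. Finally, we prove that both exponents are optimal.

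**Key words.** Linear semi-infinite programming, multi-objective optimization, robust optimization, smoothed analysis, fractional Brownian field

**AMS subject classifications.** 90C29, 90C31, 90C34, 60G22

## 1. Introduction

Our starting point is the multi-objective linear semi-infinite program

$$(P)\qquad \operatorname*{V-min}_{x\in M}\ (\bar c_1^\top x,\dots,\bar c_m^\top x)\quad\text{s.t.}\quad \bar v_t^\top x\ge \bar w_t,\ \ \forall t\in T,$$

where $m\ge2$, the set $M\subset\mathbb R^n$ is closed and convex, and $T\subset\mathbb R^q$ may be infinite. If the data of constraint $t$ are only known to lie in a set $\mathcal U_t$, and the objective vectors are $c_1,\dots,c_m$, then the robust counterpart is

$$(RP)\qquad \operatorname*{V-min}_{x\in M}\ (c_1^\top x,\dots,c_m^\top x)\quad\text{s.t.}\quad v^\top x\ge w,\ \ \forall (v,w)\in\mathcal U_t,\ t\in T.$$

For $M=\mathbb R^n$ and convex $\mathcal U_t$, Goberna, Jeyakumar, Li and Vicente-Pérez [10] characterized the weakly efficient and the properly efficient solutions of $(RP)$ under the local Farkas–Minkowski constraint qualification (LFMCQ). Each such solution has a dual certificate supported on finitely many indices. However, these indices change with the solution, and the whole solution set may require a continuum of them. Helly-type reductions [5] likewise concern one scalar objective. In the local reduction of smooth programs [13], the active indices move with $x$.

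The model of [10] is motivated by errors of measurement and prediction. We examine what such errors do to the structure of the solution set. Let $G$ be the continuous centered Gaussian field with covariance

$$\mathbb E\,G(t)G(t')=1+\tfrac12\left(\|t\|^{2H}+\|t'\|^{2H}-\|t-t'\|^{2H}\right),\qquad 0<H<1. \tag{1.1}$$

Thus $G$ is a fractional Brownian field with a standard normal value at the origin. For $q=1$ and $H=1/2$ it is a Brownian motion. Let $\gamma$ be an independent standard Gaussian vector in $\mathbb R^n$. We center the affine uncertainty sets of [10, (2.9)] at the observed data:

$$\mathcal U_t:=\big(\bar v_t,\ \bar w_t+\sigma G(t)\big)+\alpha_tZ,\qquad c_i:=\bar c_i+\tau\gamma, \tag{1.2}$$

where $\sigma>0$ and $\tau\ge0$. Writing $\mathbb B_q$ for the closed Euclidean unit ball, we assume throughout:

**(A)** The sets $T\subset\mathbb B_q$ and $Z\subset\mathbb R^{n+1}$ are nonempty and compact, $\bar w$ is continuous, and $\bar v$ and $\alpha\ge0$ are Lipschitz on $T$.

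The choice $\alpha\equiv0$ gives an ordinary linear semi-infinite program. For a feasible $x$, the *active set* $T(x)$ consists of those $t$ for which $v^\top x=w$ for some $(v,w)\in\mathcal U_t$. Put

$$\mathcal T:=\{T(x):\ x\text{ is a weakly efficient solution of }(RP)\}.$$

Three questions arise.

I. (*Reducing the index set*) Can the continuum of constraints be replaced by finitely many, without approximation?

II. (*Counting active sets*) How large is $\mathcal T$?

III. (*Determining the rate*) How fast can its size grow as the errors vanish?

We answer I in Theorem 2.3: on every bounded region, $(RP)$ is almost surely equivalent to a program with finitely many indices. We answer II in Theorem 3.2: for compact $M$, normalized data and $\sigma,\tau\in(0,1]$,

$$\mathbb E|\mathcal T|\ \le\ C(m,H)\left(\frac{n^{11/4}\sqrt{q\log(3nq/\sigma)}}{\tau^{1/2}\,\sigma^{1/(2-H)}}\right)^{m-1}. \tag{1.3}$$

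In particular, the expected number of indices needed to determine the entire weakly efficient set is polynomial in the dimension $q$ of the index set. We answer III in Theorem 4.1: neither the exponent of $\sigma$ nor that of $\tau$ can be lowered.

The bound (1.3) belongs to smoothed analysis, introduced by Spielman and Teng [18]. Bounds on planar shadows of perturbed polyhedra, which correspond to two objectives, were improved in [8, 14] and, for a random objective, by Bach and Huiberts [3]. Pareto sets of discrete problems are treated in [7, 17]. The shadow bounds concern finitely many independently perturbed constraints. They give no information in the limit of fine grids in $T$, where the number of constraints diverges and the independent part of a continuous error vanishes. To our knowledge, (1.3) is the first smoothed bound on the number of active sets for a continuum of constraints.

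The closest precedents for Theorem 2.3 are probabilistic and have $q=1$, $H=1/2$. Groeneboom described the locally finite vertex structure of the concave majorant of Brownian motion, without drift [11] and with parabolic drift [12]. Abramson and Evans [1] studied the contact set of its Lipschitz minorant.

Our proofs borrow several ideas. Counting solutions by making their multipliers and slacks large comes from [3]. Isolating an optimum by noise is in the spirit of [4]. We parametrize weighted-sum solutions as in Minty [16]. The lower bound combines a folding construction, of the kind used in [14], with the parabolic scaling of [12]. The step that handles a continuum is a family of shifts of $G$ that relax all constraints except a prescribed finite set, at a cost polynomial in $q$. The Gaussian tools we need are collected in the appendix.

## 2. Finite reduction of the robust counterpart

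This section answers question I. We first fix some notation.

The Euclidean norm and distance are $\|\cdot\|$ and $d$. The letters $C$ and $c$ denote positive constants that depend only on $m$ and $H$ and may change from line to line. Define

$$a(t,x):=\bar v_t^\top x+\alpha_t\min_{(v,w)\in Z}(v^\top x-w),\qquad f_F(t,x):=a(t,x)-F(t),$$

for $F$ in the space $\mathcal C(T)$ of continuous functions. The random data of $(RP)$ are

$$(F,b):=(\bar w+\sigma G,\ \tau\gamma)\in\mathcal C(T)\times\mathbb R^n,$$

and the robust constraint with index $t$ reads $f_F(t,x)\ge0$. For $B\subset T$ let

$$X_B:=\{x\in\mathbb R^n:\ f_F(t,x)\ge0,\ \forall t\in B\},\qquad X:=X_T .$$

The feasible set of $(RP)$ is $X\cap M$. The events considered below are projections of Borel subsets of Polish spaces, and hence are universally measurable.

We use a spectral representation of $G$. Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^q$, and let

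$$\mathcal H:=\mathbb R\oplus L^2\big(\mathbb R^q\times\mathbb R,\ \mathcal N(du)\,|\omega|^{-1-2H}d\omega;\ \mathbb C\big),$$

regarded as a real Hilbert space. Put $\Phi_t:=\big(1,\ a_H(e^{i\omega u^\top t}-1)\big)$. By scaling, there is a constant $a_H>0$, independent of $q$, for which $\|\Phi_t-\Phi_{t'}\|^2=\|t-t'\|^{2H}$. Then $\langle\Phi_t,\Phi_{t'}\rangle$ equals (1.1). We may therefore take

$$G(t)=I(\Phi_t,0),\qquad \gamma^\top y=I(0,y),$$

where $I$ is an isonormal Gaussian process on $\mathcal H\oplus\mathbb R^n$. We abbreviate $I(\psi,0)$ to $I(\psi)$.

Given $r\in(0,1]$ and a nonempty finite set $B\subset\mathbb B_q$, define

$$h_B(t):=\int\min\Big\{r,\ \min_{t'\in B}|u^\top(t-t')|\Big\}\,\mathcal N(du). \tag{2.1}$$

The next lemma shows that $h_B$ behaves like a truncated distance to $B$ and is an admissible shift of $G$.

**Lemma 2.1.** *Let $\ell\in\mathbb N$, and let $B,B'$ range over the nonempty subsets of $\mathbb B_q$ with at most $\ell$ points.*

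(i) *The function $h_B$ is $1$-Lipschitz, vanishes on $B$, and satisfies*
$$h_B(t)\ge\tfrac12\min\{r,\ d(t,B)/(2\ell)\}.$$
*If $B=\{t_1,\dots,t_\ell\}$ and $B'=\{t_1',\dots,t_\ell'\}$, with repetitions allowed, and $\|t_j-t'_j\|\le\varepsilon$ for all $j$, then $|h_B-h_{B'}|\le\ell\varepsilon$.*

(ii) *There exist $\psi_B\in\mathcal H$ such that $\langle\psi_B,\Phi_t\rangle=h_B(t)$ for all $t$ and, for every finite family of sets $B$,*
$$\max_B\|\psi_B\|+\mathbb E\max_B I(\psi_B)\le C\ell\,r^{1-H}\sqrt{\ell q\log(3/r)}.$$

*Proof.* (i) The two Lipschitz estimates follow from $\int|u^\top y|\,\mathcal N(du)\le\|y\|$. Clearly $h_B=0$ on $B$. If $t\notin B$, then each variable $u^\top(t-t')$ with $t'\in B$ is normal with standard deviation at least $d(t,B)$. Its absolute value is therefore below $d(t,B)/(2\ell)$ with probability at most $1/(2\ell)$. A union bound gives the lower estimate.

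(ii) For $y\in\mathbb R$ let
$$\varphi_{B,u}(y):=\max_{t'\in B}\big(r-|y-u^\top t'|\big)_+ ,$$
so that $h_B(t)=r-\int\varphi_{B,u}(u^\top t)\,\mathcal N(du)$. This function is a maximum of at most $\ell$ tents. Its integral is at most $\ell r^2$, and its second derivative is a measure of total variation at most $4\ell$. Hence its Fourier transform $\hat\varphi_{B,u}(\omega)=\int\varphi_{B,u}(y)e^{-i\omega y}dy$ satisfies
$$|\hat\varphi_{B,u}(\omega)|\le4\ell\min\{r^2,\omega^{-2}\}.$$
Set
$$\psi_B:=\Big(h_B(0),\ -\frac{|\omega|^{1+2H}}{2\pi a_H}\,\overline{\hat\varphi_{B,u}(\omega)}\Big).$$
Since $H<1$, for every $A\ge0$ we have
$$\int_{\mathbb R}\min\{A,\omega^{-2}\}^2|\omega|^{1+2H}d\omega=CA^{1-H}. \tag{2.2}$$
Together with $h_B(0)\le r$, this gives $\|\psi_B\|\le C\ell r^{1-H}$. Fourier inversion gives $\langle\psi_B,\Phi_t\rangle=h_B(t)$.

Now let $B,B'$ be as in (i) with $\varepsilon\le1$, and put $\Delta(u):=\ell^{-1}\sum_j|u^\top(t_j-t_j')|$. Translating a tent by $y$ changes it by at most $2r|y|$ in $L^1$. Therefore
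$$|\hat\varphi_{B,u}(\omega)-\hat\varphi_{B',u}(\omega)|\le8\ell\min\{r\Delta(u),\omega^{-2}\}.$$
Also $\int\Delta\,d\mathcal N\le\varepsilon$ and $|h_B(0)-h_{B'}(0)|\le\min\{r,\ell\varepsilon\}$. By (2.2) and Jensen's inequality,
$$\|\psi_B-\psi_{B'}\|\le C\ell(r\varepsilon)^{(1-H)/2}.$$
Take $\varepsilon=ry^{2/(1-H)}$ with $y\in(0,1]$. The ball $\mathbb B_q$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^q$, so $(3/\varepsilon)^{\ell q}$ balls of radius $C\ell r^{1-H}y$ cover all the vectors $\psi_B$. Dudley's bound, Lemma A.1(iii), completes the proof. □

For $K>0$, consider the set of Ekeland-type points
$$E_K(F):=\{t\in T:\ F(t')\le F(t)+K\|t'-t\|,\ \forall t'\in T\}.$$
Directly from the definition,
$$F-F'\text{ is }K'\text{-Lipschitz}\quad\Longrightarrow\quad E_K(F')\subset E_{K+K'}(F). \tag{2.3}$$

**Proposition 2.2.** *Almost surely, $E_K(\bar w+\sigma G)$ is finite for every $K>0$.*

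*Proof.* The sets increase with $K$, so it suffices to treat a fixed $K$. Let $T_\varepsilon$ be a maximal $\varepsilon$-separated subset of $T$. For $p\in T_\varepsilon$, let $A_p$ be the set of $F\in\mathcal C(T)$ such that $E_K(F)$ contains a point within distance $\varepsilon$ of $p$. Use Lemma 2.1 with $\ell=r=1$ and write $h_p:=h_{\{p\}}$. Then $h_p(t)\ge\|t-p\|/4$ on $T$.

We bound the overlap of the sets $A_p-8Kh_p$. Suppose that
$$F-8Kh_p=F'-8Kh_{p'},\qquad F\in A_p,\quad F'\in A_{p'}.$$
Choose $t\in E_K(F)$ and $t'\in E_K(F')$ within distance $\varepsilon$ of $p$ and $p'$, respectively. Adding their defining inequalities gives
$$(F-F')(t')-(F-F')(t)\le2K\|t-t'\|\le2K\|p-p'\|+4K\varepsilon.$$
The left-hand side equals
$$8K\big[h_p(t')+h_{p'}(t)-h_{p'}(t')-h_p(t)\big]\ \ge\ 4K\|p-p'\|-32K\varepsilon .$$
Hence $\|p-p'\|\le18\varepsilon$. By comparing volumes, no function lies in more than $37^q$ of the shifted sets.

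These shifts correspond to the vectors $-8K\psi_{\{p\}}/\sigma$. Lemmas A.2 and 2.1(ii) therefore bound $\sum_p\mathbb P(F\in A_p)$ independently of $\varepsilon$. Finally,
$$|E_K(F)|\le\liminf_{j\to\infty}\sum_{p\in T_{1/j}}\mathbf 1_{A_p}(F),$$
so Fatou's lemma gives $\mathbb E|E_K(F)|<\infty$. □

**Theorem 2.3. [Finite reduction]** *Under* (A), *the following statements hold almost surely.*

(i) *For every $R>0$ there is a finite set $S\subset T$ such that $X\cap R\mathbb B_n=X_S\cap R\mathbb B_n$, and $T(x)\subset S$ for all $x\in X\cap R\mathbb B_n$.*

(ii) *$|T(x)|\le n$ for every $x\in X$.*

*Proof.* (i) By (A), the functions $a(\cdot,x)$ with $\|x\|\le R$ have a common Lipschitz constant $K$. If $t$ minimizes $f_F(\cdot,x)$ over $T$, then
$$F(t')-F(t)\le a(t',x)-a(t,x)\le K\|t'-t\|,\qquad\forall t'\in T. \tag{2.4}$$
Thus all minimizers belong to $S:=E_K(F)$, which is finite by Proposition 2.2. Both assertions follow.

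(ii) Let $D=\{p_0,\dots,p_n\}$ consist of distinct rational points of $\mathbb B_q$, and put $\chi_j:=h_{D\setminus\{p_j\}}$ with $r=1$. Let $A_D$ be the set of $F$ for which some $x\in X$ has active indices $t_0,\dots,t_n$ with $\det(\chi_j(t_i))\ne0$. If $p_i=t_i$ for all $i$, this matrix is diagonal with positive diagonal entries. By continuity, every $F$ violating (ii) lies in one of the countably many sets $A_D$.

Fix $D$, and fix $F$ such that all the sets $E_K(F)$ are finite. Suppose that $F+\sum_jy_j\chi_j\in A_D$ for some $y\in\mathbb R^{n+1}$. By (2.3) and (2.4), the corresponding indices $t_i$ belong to the countable set $\bigcup_KE_K(F)$, which does not depend on $y$. They satisfy
$$\sum_j\chi_j(t_i)y_j=f_F(t_i,x),\qquad i=0,\dots,n.$$
For each choice of indices, these equations confine $y$ to a Lipschitz image of $\mathbb R^n$, which is a null set in $\mathbb R^{n+1}$.

By Fubini's theorem, $\mathbb P(F+\sum_jy_j\chi_j\in A_D)=0$ for some $y$. By Lemmas 2.1(ii) and A.1(i), the laws of $F+\sum_jy_j\chi_j$ and $F$ have the same null sets. Hence $\mathbb P(F\in A_D)=0$. □

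Only finitely many constraints matter near a given point, and the inactive ones remain inactive nearby. Thus, almost surely,

$$\text{every }x\in X\text{ has a neighborhood in which }X\text{ and }X_{T(x)}\text{ coincide.} \tag{2.5}$$

For scenario uncertainty, this makes the constraint system locally polyhedral in the sense of [2]. Recall that the LFMCQ holds at $x$ when the positive polar of the cone of feasible directions is generated by the active constraint vectors.

**Corollary 2.4. [Efficient solutions: scenario uncertainty]** *Assume* (A), *let $M=\mathbb R^n$, and let $Z$ be a polytope. Almost surely, the LFMCQ holds at every feasible point and every efficient solution of $(RP)$ is properly efficient. Hence the dual characterization in* [10, Theorem 3.6] *describes all robust efficient solutions.*

*Proof.* The set $X_{T(x)}$ is a polyhedron that contains $X$ and is defined by finitely many constraints of $(RP)$. The LFMCQ follows from (2.5) and Farkas' lemma. By (2.5) and convexity, an efficient point $x$ of $X$ is also efficient in $X_{T(x)}$. An efficient point of a polyhedron minimizes a weighted sum of the objectives with strictly positive weights, and such a minimizer is properly efficient [9]. □

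The restriction $H<1$ is necessary.

**Example 2.5.** For $H=1$ and $q=1$, formula (1.1) describes $G(t)=g_0+g_1t$, with $g_0,g_1$ independent standard normal variables. Consider the objectives $x_2\pm x_1$ and the constraints
$$x_2-tx_1\ge-t^2/2+\sigma G(t),\qquad t\in[-1,1].$$
The point $(t-\sigma g_1,\ t^2/2+\sigma g_0)$ is feasible and minimizes $x_2-tx_1$, so it is weakly efficient. Its active set is $\{t\}$. Thus, for every $\sigma$, a bounded set of solutions has a continuum of active sets.

## 3. Active sets of robust weakly efficient solutions

We now turn to question II. In this section we impose the following normalization.

**(B)** $M\subset\mathbb B_n$, $Z\subset\mathbb B_{n+1}$, $\|\bar c_i\|\le1$ for all $i$, the functions $\bar v$ and $\alpha$ are $1$-Lipschitz and bounded by $1$ in norm, and $\sigma,\tau\in(0,1]$.

For compact $M$, the conditions on the data can be arranged by a rescaling, which also rescales $\sigma$ and $\tau$. Under (B), the function $a(t,\cdot)$ is concave and $2$-Lipschitz, and $a(\cdot,x)$ is $3$-Lipschitz for $x\in M$. Moreover,
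$$|a(t,x')-a(t',x')-a(t,x)+a(t',x)|\le2\|t-t'\|\,\|x-x'\|. \tag{3.1}$$
We fix the parameters
$$L:=\log\frac{3nq}\sigma,\qquad \kappa:=\frac{\sigma^{1/(2-H)}}{n^{3/2}\sqrt{qL}},\qquad r:=\frac\kappa n,\qquad\delta:=\frac\tau{\sqrt n},\qquad\eta:=\frac{\delta\kappa^2}{300n^2}, \tag{3.2}$$
and use Lemma 2.1 with this $r$ and with $\ell=n$. Note that $\kappa\le1$.

**3.1. Nearly optimal active sets.** Fix a deterministic Lipschitz function $\Psi:M\to\mathbb R$, and write $\Psi_b(x):=\Psi(x)+b^\top x$. For $B\subset T$ let
$$P(F,B):=\{x\in X\cap M:\ f_F(t,x)=0,\ \forall t\in B\}.$$
We call $B$ *nearly optimal* if $1\le|B|\le n$ and some $\bar x\in P(F,B)$ satisfies
$$\Psi_b(\bar x)\le\Psi_b(y)+\eta,\qquad\forall y\in X_B\cap M.$$

**Proposition 3.1.** *Under* (A) *and* (B), *the expected number of nearly optimal sets is bounded by a constant depending only on $H$.*

For each nearly optimal $B$, the proof relaxes the constraints outside $B$ and tilts the objective in favor of $B$. The modified data determine $B$, so Lemma A.2 applies.

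*Proof.* **Step 1: truncation.** For $\rho>0$, call a set $B$ with $1\le|B|\le n$ *$\rho$-regular* for $(F,b)$ if:

(a) distinct points of $E_5(F)$ are at distance at least $\rho$, and $\|b\|\le1/\rho$;

(b) some $\bar x\in P(F,B)$ satisfies $\Psi_b(\bar x)\le\Psi_b(y)+2\eta$ for every $y\in M$ with $f_F(t,y)\ge-\rho$ for all $t\in B$.

These conditions weaken as $\rho$ decreases. Almost surely, every nearly optimal set is $\rho$-regular for small $\rho$. Indeed, (a) follows from Proposition 2.2. If (b) failed for all $\rho$, a cluster point of the violating points $y$ would contradict near optimality. By monotone convergence, it suffices to bound the expected number of $\rho$-regular sets uniformly in $\rho$. By (2.4), each of them is contained in $E_3(F)$.

**Step 2: discretization.** Fix $\rho$ and let $0<\varepsilon<\rho/2$. Below, the constants in $O(\varepsilon)$ may depend on $\rho$, $\Psi$, $n$ and the parameters (3.2), but not on $(F,b)$ or on the sets and points considered.

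Choose a Borel map $\pi:T\to T$ with finite range such that $\|\pi(t)-t\|\le\varepsilon$, and a finite $\varepsilon$-net $M_\varepsilon\subset M$. For $D\subset\pi(T)$ with $1\le|D|\le n$ and for $x\in M_\varepsilon$, let $A_{D,x}$ be the set of pairs $(F,b)$ with the following property: there is a $\rho$-regular set $B$ with $\pi(B)=D$ such that $x$ minimizes $\Psi_b$ over
$$\{y\in M_\varepsilon:\ d(y,P(F,B))\le\varepsilon\}. \tag{3.3}$$
The set (3.3) is nonempty for every $\rho$-regular $B$, and $\pi$ is injective on $E_5(F)$ by (a). Hence the number of $\rho$-regular sets is at most $\sum_{D,x}\mathbf 1_{A_{D,x}}(F,b)$.

For $(F,b)\in A_{D,x}$, with $B$ and $\bar x$ as above, we have
$$f_F(\cdot,x)\ge-2\varepsilon\ \text{ on }T,\qquad|f_F(\cdot,x)|\le2\varepsilon\ \text{ on }B,\qquad\Psi_b(x)\le\Psi_b(\bar x)+O(\varepsilon). \tag{3.4}$$

Choose a supergradient $g_{D,x}$ at $x$ of the concave function $|D|^{-1}\sum_{t\in D}a(t,\cdot)$. Then $\|g_{D,x}-x\|\le3$. Define
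$$A^*_{D,x}:=A_{D,x}+\big(-\kappa h_D,\ \delta(g_{D,x}-x)\big).$$

**Step 3: for small $\varepsilon$, the sets $A^*_{D,x}$ are pairwise disjoint.** Let $(F,b)\in A_{D,x}$ and $(F',b')\in A_{D',x'}$, with associated sets $B,B'$ and supergradients $g,g'$. Suppose that
$$F-\kappa h_D=F'-\kappa h_{D'},\qquad b+\delta(g-x)=b'+\delta(g'-x'). \tag{3.5}$$
By Lemma 2.1(i),
$$f_F(t,y)=f_{F'}(t,y)+\kappa h_{B'}(t)-\kappa h_B(t)+O(\varepsilon)$$
for all $t$ and $y$. Combining this with (3.4) for $(F',b')$ gives
$$f_F(t,x')\ge\kappa h_{B'}(t)-O(\varepsilon)\quad(t\in B),\qquad f_F(t',x')\le O(\varepsilon)\quad(t'\in B'). \tag{3.6}$$
For small $\varepsilon$, we may therefore take $y=x'$ in (b). With (3.4), this gives
$$\Psi_b(x)\le\Psi_b(x')+2\eta+O(\varepsilon).$$
Symmetrically, $\Psi_{b'}(x')\le\Psi_{b'}(x)+2\eta+O(\varepsilon)$. Adding these inequalities yields $(b'-b)^\top(x'-x)\le4\eta+O(\varepsilon)$. On the other hand, (3.5) gives the identity
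$$(b'-b)^\top(x'-x)=\delta\left[g^\top(x'-x)+g'^\top(x-x')+\|x-x'\|^2\right]. \tag{3.7}$$

The map $\pi$ is a bijection from $B$ to $D$. The supergradient inequality, (3.4) and (3.6) thus imply
$$g^\top(x'-x)\ge\frac1{|B|}\sum_{t\in B}\big(f_F(t,x')-f_F(t,x)\big)-O(\varepsilon)\ge\frac\kappa n\sum_{t\in B}h_{B'}(t)-O(\varepsilon).$$
A symmetric estimate holds for $g'$. Since $4\eta/\delta=\kappa^2/(75n^2)$, we obtain
$$\frac\kappa n\sum_{t\in B}h_{B'}(t)+\frac\kappa n\sum_{t'\in B'}h_B(t')+\|x-x'\|^2\le\frac{\kappa^2}{75n^2}+O(\varepsilon). \tag{3.8}$$

Assume that $B\ne B'$. By symmetry we may take $t\in B\setminus B'$. Let $t'$ be a point of $B'$ nearest to $t$. By (3.5), the function $F-F'$ is $2$-Lipschitz, so (2.3) gives $t,t'\in E_5(F)$. Hence $\|t-t'\|\ge\rho$. We distinguish two cases.

*Case $\|t-t'\|\ge2nr$.* Then $h_{B'}(t)\ge r/2$, so the first term of (3.8) is at least $\kappa^2/(2n^2)$. This is impossible for small $\varepsilon$.

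*Case $\|t-t'\|<2nr$.* Then $h_{B'}(t)\ge\|t-t'\|/(4n)$. By (3.4), (3.6) and (3.1),
$$\frac{\kappa\|t-t'\|}{4n}-O(\varepsilon)\le f_F(t,x')-f_F(t',x')-f_F(t,x)+f_F(t',x)\le2\|t-t'\|\,\|x-x'\|.$$
Dividing by $\|t-t'\|\ge\rho$, we get $\|x-x'\|^2\ge\kappa^2/(64n^2)-O(\varepsilon)$. This also contradicts (3.8) for small $\varepsilon$.

Consequently $B=B'$. Then $D=D'$, and $F=F'$ by (3.5). The points $x$ and $x'$ now minimize $\Psi_b$ and $\Psi_{b'}$ over the same set (3.3), so $(b'-b)^\top(x'-x)\le0$. Moreover, $g$ and $g'$ are supergradients of the same concave function, so $g^\top(x'-x)+g'^\top(x-x')\ge0$. The identity (3.7) forces $x=x'$, which proves disjointness.

**Step 4: cost of the shifts.** The shift defining $A^*_{D,x}$ corresponds to the vector
$$\zeta_{D,x}:=\Big(-\frac\kappa\sigma\psi_D,\ \frac{g_{D,x}-x}{\sqrt n}\Big)\in\mathcal H\oplus\mathbb R^n .$$
By (3.2), we have $r\le\kappa$, $\log(3/r)\le3L$ and $\kappa^{2-H}n^{3/2}\sqrt{qL}\le\sigma$. Lemma 2.1(ii) and $\mathbb E\|\gamma\|\le\sqrt n$ therefore give
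$$\max\|\zeta_{D,x}\|+\mathbb E\max I(\zeta_{D,x})\le C\,\frac{\kappa^{2-H}n^{3/2}\sqrt{qL}}\sigma+6\le C,$$
with constants depending only on $H$. Lemma A.2 now bounds $\sum_{D,x}\mathbb P\big((F,b)\in A_{D,x}\big)$ by such a constant, independently of $\rho$ and $\Psi$. □

**3.2. The number of active sets.** To pass from one objective to $m$ objectives, we use a finite deterministic family of functions $\Psi$.

**Theorem 3.2. [Expected number of active sets]** *Under* (A) *and* (B),
$$\mathbb E|\mathcal T|\le C(m,H)\left(\frac{n^{11/4}\sqrt{q\log(3nq/\sigma)}}{\tau^{1/2}\,\sigma^{1/(2-H)}}\right)^{m-1}.$$

*Proof.* We work on the almost sure event of Theorem 2.3. Let $Y$ be the deterministic matrix with rows $(\bar c_i-\bar c_m)^\top$ for $i<m$. Let $\Gamma$ be a $\sqrt{2\eta}$-net of $[-3,2]^{m-1}$ with $|\Gamma|\le C\eta^{-(m-1)/2}$. For $z\in\Gamma$ put
$$\Psi^z(x):=\bar c_m^\top x+\tfrac12\|Yx-z\|^2 .$$

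Let $\bar x$ be weakly efficient with $B:=T(\bar x)\ne\emptyset$. Then $|B|\le n$. By convexity [9], there is $\theta\in[0,1]^{m-1}$ such that $\bar x$ minimizes $(\bar c_m+b+Y^\top\theta)^\top x$ over $X\cap M$. By (2.5) and convexity, $\bar x$ also minimizes this function over $X_B\cap M$.

The point $\bar z:=Y\bar x-\theta$ lies in $[-3,2]^{m-1}$. Choose $z\in\Gamma$ with $\|z-\bar z\|^2\le2\eta$. For $y\in X_B\cap M$ and $e:=y-\bar x$, we have
$$\begin{aligned}\Psi^z_b(y)-\Psi_b^z(\bar x)&=(\bar c_m+b+Y^\top\theta)^\top e+(\bar z-z)^\top Ye+\tfrac12\|Ye\|^2\\&\ge-\tfrac12\|\bar z-z\|^2\ \ge\ -\eta .\end{aligned}$$
Thus $B$ is nearly optimal for $\Psi^z$. Counting the empty set separately, Proposition 3.1 gives $\mathbb E|\mathcal T|\le1+C|\Gamma|$. The value of $\eta$ in (3.2) yields the result. □

**Corollary 3.3. [Exact discretization]** *Assume* (A) *and* (B), *let $N$ be the bound in Theorem 3.2, and let $T^*$ be the union of the sets in $\mathcal T$.*

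(i) *We have $\mathbb E|T^*|\le nN$. Almost surely, if $(RP)$ is feasible, then replacing $T$ by $T^*$ leaves its weakly efficient set unchanged.*

(ii) *If $\alpha\equiv0$, then the expected number of weakly efficient extreme points of $X\cap M$ lying in $\operatorname{int}M$ is at most $N$.*

*Proof.* (i) The bound follows from Theorem 2.3(ii). It remains to show that each convex combination of the objectives has the same minimizers over $X\cap M$ and over $X_{T^*}\cap M$.

Let $x_0$ be a minimizer over the compact set $X\cap M$. Then $T(x_0)\subset T^*$, so by (2.5) the point $x_0$ is also a minimizer over $X_{T^*}\cap M$. Suppose that $x_1\notin X$ is another minimizer over $X_{T^*}\cap M$. Let $x_2$ be the last point of the segment $[x_0,x_1]$ that lies in $X$. It is a minimizer over $X\cap M$, so $T(x_2)\subset T^*$. The whole segment therefore lies in $X_{T(x_2)}$. By (2.5), it stays in $X$ beyond $x_2$, which is a contradiction.

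(ii) By (2.5), such an extreme point $x$ is the unique solution of the linear equations indexed by $T(x)$. It is therefore determined by its active set. □

**Remark 3.4.** Theorem 3.2 requires no Slater condition, no lower bound on the radius of robust feasibility, and no modulus of continuity for $\bar w$. It bounds the size of an exact description of the solution set. It does not bound the cost of finding the active indices, which is a global optimization problem over $T$.

## 4. Optimality of the exponents

This section answers question III. A one-dimensional index set and $\alpha\equiv0$ suffice.

**Theorem 4.1. [Lower bound]** *There is $c_0=c_0(m,H)>0$ with the following property. For every integer $k\ge2$, there are data satisfying* (A) *and the normalization in* (B), *with $q=1$, $\alpha\equiv0$ and $n=(m-1)(k+2)$, such that*
$$\mathbb E|\mathcal T|\ge c_0\left(\frac{2^k}{k^{3/2}\,\sigma^{1/(2-H)}}\right)^{m-1}$$
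*whenever $0<\sigma\le c_0k^{-3}$ and $0\le\tau\le c_04^{-k}k^{-2}$.*

*Proof.* **The instance.** Put $\beta:=\frac12(1-\frac1k)$, so that $\beta\ge\frac14$ and $\beta^{2k}\ge4^{-k}/16$. There are $m-1$ blocks of variables. Omitting the block number $i$, each block has variables $x_0,\dots,x_k,y$ and nominal constraints
$$\beta(x_j+1)-s\,x_{j-1}\ge0,\qquad j=1,\dots,k,\quad s=\pm1, \tag{4.1}$$
$$y-\xi x_k+\xi^2/2\ge0,\qquad\xi\in[-1,1]. \tag{4.2}$$
In block $i$, constraint (4.2) receives the index $t_i(\xi):=-i/m+\xi/(4m)$. The $2k(m-1)$ constraints (4.1) receive equally spaced indices in $(0,1]$. On the resulting set $T$, the constraint vectors have norm and Lipschitz constant at most $Ck$. The domain is $\sqrt n\,\mathbb B_n$.

For $\theta\in\mathbb R^{m-1}$, let $c(\theta)$ be the coefficient vector of
$$\sum_{i=1}^{m-1}\Big(-\theta_ix_{i,0}+\sum_{j=1}^k\beta^{2j}x_{i,j}+\beta^{2k}y_i\Big).$$
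The nominal objectives are the values of $c(\cdot)$ at the vertices of a fixed simplex containing $[-1,1]^{m-1}$. Their norms are at most $C$.

To obtain (B), divide the variables by $\sqrt n$ and rescale the constraints and objectives. We keep working in the original units. The errors then become $\sigma'G$ and $b=\tau'\gamma$, where $0<\sigma'\le Ck^{3/2}\sigma$ and $\tau'\le C\tau$. For small $c_0$, Markov's inequality shows that
$$\sigma'\max_T|G|\le\frac1{16k},\qquad\|b\|\le\frac{\beta^{2k}}{4k} \tag{4.3}$$
holds with probability at least $3/4$.

**Locating the active indices.** Let $\varepsilon:=(\sigma')^{1/(2-H)}$ and fix $u\in[-\frac14,\frac14]$. Let $\xi$ maximize
$$\xi u-\xi^2/2+\sigma'G(t_i(\xi)) \tag{4.4}$$
over $[-1,1]$. Comparison with $\xi=u$ gives
$$(\xi-u)^2/2\le\sigma'\big|G(t_i(\xi))-G(t_i(u))\big|.$$
By self-similarity and stationarity of increments, $z:=(\xi-u)/\varepsilon$ then satisfies $z^2/2\le|W(z)|$, where $W$ is a standard two-sided fractional Brownian motion. Almost surely $W(z)=o(z^2)$ as $|z|\to\infty$. Hence there is $K=K(m,H)$ such that, with probability at least $1-1/(4m)$, all maximizers of (4.4) lie within $K\varepsilon$ of $u$. For small $c_0$ we have $K\varepsilon\le1/4$.

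Choose a grid $\Gamma\subset[-\frac14,\frac14]$ with spacing $3K\varepsilon$ and $|\Gamma|\ge1/(6K\varepsilon)$. Call $(u_i)\in\Gamma^{m-1}$ *good* if (4.3) holds and this localization holds at $u_i$ in every block $i$. Each grid vector is good with probability at least $1/2$.

**Feasible points.** Fix a good grid vector and, in every block, signs $s_1,\dots,s_k$. Let $e_{j,s}$ be the error on the right-hand side of (4.1). In each block, set $x_k:=u_i$, let $y$ be the maximum of (4.4) for $u=u_i$, and define
$$x_{j-1}:=s_j\big(\beta(x_j+1)-e_{j,s_j}\big),\qquad j=k,\dots,1.$$
If $|x_j|\le1-\frac1{2k}$, then $\frac1{8k}\le\beta(x_j+1)\le1-\frac1k$. By (4.3) and induction, $|x_j|\le1-\frac1{2k}$ for all $j$. Also $|y|\le1$, so the point lies in the domain.

The constraint $(j,s_j)$ is active. The constraint $(j,-s_j)$ has slack
$$2\beta(x_j+1)-e_{j,1}-e_{j,-1}\ge\frac1{8k}>0.$$
The perturbed constraints (4.2) hold, and the active ones correspond to the maximizers of (4.4). Thus the point is feasible, and its active set determines all the signs and the grid vector.

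**Weak efficiency.** In each block choose a maximizer $\xi$ of (4.4), so that $|\xi|\le1/2$. Denote the components of $b$ in this block by $b_0,\dots,b_k,b_y$. Define
$$\nu:=\beta^{2k}+b_y,\qquad\mu_k:=1+\beta^{-2k}(b_k+\nu\xi),$$
$$\mu_j:=1+\beta^{-2j}b_j+s_{j+1}\beta\mu_{j+1}\quad(1\le j<k),\qquad\theta_i:=b_0+s_1\beta\mu_1 .$$
By (4.3), we have $\nu>0$ and $\mu_k\in[0,2]$. Since $2\beta+\frac1{4k}\le1$, induction gives $\mu_j\in[0,2]$ for all $j$, and then $|\theta_i|\le1$.

Give the active constraint $(j,s_j)$ the multiplier $\beta^{2j-1}\mu_j$, and the active constraint $\xi$ the multiplier $\nu$. Comparing coefficients shows that this nonnegative combination of constraint vectors, summed over the blocks, equals $c(\theta)+b$. Our point therefore minimizes the linear function with coefficient vector $c(\theta)+b$. That vector is a convex combination of the perturbed objectives, so the point is weakly efficient.

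Each good grid vector thus contributes $2^{k(m-1)}$ members of $\mathcal T$, and all of these are distinct. Hence
$$\mathbb E|\mathcal T|\ge\tfrac12\big(2^k/(6K\varepsilon)\big)^{m-1}.$$
Since $\varepsilon\le Ck^{3/2}\sigma^{1/(2-H)}$, the result follows. □

**Remark 4.2.** For $\tau=c_04^{-k}k^{-2}$, Theorem 4.1 gives
$$\mathbb E|\mathcal T|\ge c\left(n^{-5/2}\,\tau^{-1/2}\,\sigma^{-1/(2-H)}\right)^{m-1}.$$
Letting $\sigma\to0$ with $k$ fixed shows that the exponent of $\sigma$ in Theorem 3.2 is optimal. Letting $k\to\infty$ with $\sigma=c_0k^{-3}$ shows that the exponent of $\tau$ is optimal among bounds polynomial in $n$ and $1/\sigma$. Taking $\tau=0$ shows that no such polynomial bound holds if the objectives are left unperturbed.

## Appendix

We state here the Gaussian results used above. Let $I$ be an isonormal process on $\mathcal H\oplus\mathbb R^n$, that is, a centered Gaussian process with $\mathbb E\,I(\zeta)I(\zeta')=\langle\zeta,\zeta'\rangle$. Statement (i) below is the Cameron–Martin formula [15, Chapter 14]. Statements (ii) and (iii) are Gaussian concentration and Dudley's bound [6, Chapters 5 and 13].

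**Lemma A.1.** *Let $\mathcal K$ be a finite nonempty set of vectors of norm at most $\Delta$.*

(i) *Under the probability measure with density $\exp(I(\zeta)-\|\zeta\|^2/2)$, the process $I(\cdot)-\langle\zeta,\cdot\rangle$ is isonormal.*

(ii) $\mathbb E\exp\big(\max_{\mathcal K}I\big)\le\exp\big(\mathbb E\max_{\mathcal K}I+\Delta^2/2\big)$.

(iii) *If $\mathcal K$ can be covered by $N(y)$ balls of radius $y$ for each $y>0$, then $\mathbb E\max_{\mathcal K}I\le C\int_0^{\Delta}\sqrt{\log N(y)}\,dy$, with $C$ absolute.*

For $\zeta=(\psi,y)$, the corresponding shift of the data is
$$J\zeta:=\big(t\mapsto\sigma\langle\psi,\Phi_t\rangle,\ \tau y\big)\in\mathcal C(T)\times\mathbb R^n.$$

**Lemma A.2.** *Let $A_1,\dots,A_p\subset\mathcal C(T)\times\mathbb R^n$ be universally measurable, and let $\zeta_1,\dots,\zeta_p\in\mathcal H\oplus\mathbb R^n$. If no point belongs to more than $\mu$ of the sets $A_j+J\zeta_j$, then*
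$$\sum_j\mathbb P\big((F,b)\in A_j\big)\le\mu\exp\Big(\mathbb E\max_jI(\zeta_j)+\tfrac12\max_j\|\zeta_j\|^2\Big).$$

*Proof.* By Lemma A.1(i),
$$\mathbb P\big((F,b)\in A_j\big)=\mathbb E\Big[\mathbf 1_{A_j+J\zeta_j}(F,b)\,e^{I(\zeta_j)-\|\zeta_j\|^2/2}\Big].$$
The sum over $j$ is at most $\mu\,\mathbb E\exp(\max_jI(\zeta_j))$. Now apply Lemma A.1(ii). □
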